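# Tail Performance and Breakdown with Random Regressors: The Exact Trade-off under Symmetric Unimodal Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He, Jurečková, Koenker and Portnoy found that, under heavy-tailed errors, the finite-sample tail performance of several regression estimators is essentially their breakdown point. We determine the best tail performance compatible with a given breakdown point when the regressors are random, and find that it decreases as the breakdown point grows. The regressors are assumed to have a suitably bounded density and exponential tails, and to be independent of the errors. The errors may have any symmetric unimodal density with a finite moment of some positive order. Performance is measured against a slope estimate based on one observation. With $n$ observations, $p$ coefficients and $2\le m\le (n-p+2)/2$, no regression, scale and affine equivariant estimator with breakdown point at least $m/n$ has performance above $n-p+2-m$.

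One estimator, which minimizes a trimmed geometric mean of the absolute residuals, attains this value for all such error laws at once. Its error probability obeys a finite-sample bound whose constant does not depend on $n$, $p$ or the error law. In models without an intercept, this bound needs neither symmetry nor unimodality.

For symmetric unimodal errors with algebraic tails, we also find the exact tail exponents of least squares, of the $l_1$ estimator, and of their trimmed versions that retain at least $(n+p)/2$ residuals. For the same errors we obtain the exact tail performance of least median of squares at fixed designs in general position.

## 1. Introduction

The probability that an estimator misses its target by more than $a$ can be studied as the sample size grows, as in Bahadur (1967) and Sievers (1978), or as $a\to\infty$ in a sample of fixed size. Jurečková (1981) took the second route for location estimators. He, Jurečková, Koenker and Portnoy (1988), henceforth HJKP, carried it over to the linear model $y_i=x_i\beta+e_i$, $i=1,\dots,n$, with $\beta\in\mathbf R^p$, a fixed design and symmetric error law $F$. Their measure is

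$$B_0(a,T)=\frac{-\log P(\max_i|x_i(T-\beta)|>a)}{-\log(1-F(a))}. \tag{1.1}$$

For a monotone location estimator with breakdown point $m/n$, in the sense of Donoho and Huber (1983), they obtained

$$m\le\liminf_{a\to\infty}B_0(a,T)\le\limsup_{a\to\infty}B_0(a,T)\le n-m+1. \tag{1.2}$$

Under algebraic tails they established the lower bound, to within one unit, for several regression estimators. These results point to high breakdown as the way to secure good tails over a wide range of $F$. HJKP also suggested that $[(n-p+1)/2]$ might be the best performance available under algebraic tails.

Three questions lie behind this work. How thin can the tails of a regression estimator be? Can one estimator be best for light and heavy tails alike? And what does a high breakdown point contribute? We answer them for random regressors, using the customary breakdown point in which both $x_i$ and $y_i$ may be replaced.

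With random regressors, a large estimation error can come from a nearly collinear design as well as from large errors. The natural yardstick is therefore the slope estimate $y/x$ from a single observation. For $x$ uniform on $[-1,1]$, its tail probability is

$$G(a)=E\min(1,|e|/a).$$

We put

$$B(a,T)=\frac{\log P(\|T-\beta\|\ge a)}{\log G(a)}, \tag{1.3}$$

where the probability is over both design and errors.

Let $|r(b)|_{(1)}\le\dots\le|r(b)|_{(n)}$ be the ordered absolute values of the residuals $r_i(b)=y_i-x_ib$. Given $m$, set

$$h=n-m+1,\qquad k=p+m-1,\qquad \nu=n-p+2-m. \tag{1.4}$$

Writing $\vee$ for the maximum, let $T_m$ minimize

$$S(b)=\Big(\prod_{i=p+1}^{h}|r(b)|_{(i\vee k)}\Big)^{1/(h-p)}. \tag{1.5}$$

When $k=h$ this is the least quantile of squares estimator of Rousseeuw (1984). When $m=2$ the criterion is the geometric mean of the absolute residuals after removing the $p$ smallest and the largest.

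**THEOREM 1.1.** *Let the regressors satisfy Condition D of Section 2, with or without an intercept, and let them be independent of the errors. Let $F$ have a symmetric unimodal density and a finite moment of some positive order. Let $2\le m\le(n-p+2)/2$.*

*(i) Every regression, scale and affine equivariant estimator $T$ with breakdown point at least $m/n$ satisfies*
$$\limsup_{a\to\infty}B(a,T)\le n-p+2-m.$$

*(ii) The estimator $T_m$, which does not depend on $F$, belongs to this class and satisfies*
$$\lim_{a\to\infty}B(a,T_m)=n-p+2-m.$$

*Remarks.* Condition D holds for Gaussian regressors. The theorem says that the analogue of the *upper* bound in (1.2) is attained under normal and Cauchy errors by the same estimator. Each further outlier that must be resisted costs exactly one unit of performance. Maximal breakdown therefore costs about half of what is available, for every $F$ in the class.

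For example, take $n=20$, $p=3$ and Cauchy errors. By Section 5, the error probability decays like $a^{-1+o(1)}$ for least squares and for $l_1$. For least trimmed squares the exponent is 5 at breakdown point $1/4$ and 9 at maximal breakdown. It is 14 for $T_5$, which has breakdown point $1/4$, and 17 for $T_2$.

Kušnier and Mizera (2001) proved inequalities of the form (1.2) for location and scale equivariant estimators without monotonicity, and theirs is the closest precedent for part (i). The mechanism behind (i), that a robust fit must follow an accidental alignment of the data, also underlies the inefficiency examples of Stefanski (1991). Mizera and Müller (1999) studied fixed-design breakdown of M-estimators, including those with logarithmic losses. Jurečková (2012) treated the tails of one-step estimators. For random designs, the tails of least squares were studied by Jurečková, Koenker and Portnoy (2001) and by Mikosch and de Vries (2006). Mourtada (2022) bounded the probability of near collinearity under a small-ball condition. Independence of errors and design is known to permit accurate estimation with a majority of outliers (d'Orsi, Novikov and Steurer, 2021; Compton and Schramm, 2026). As far as we know, none of this work identifies the optimal tail exponent for random regressors.

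The geometric mean of the residuals appears as a location criterion in Gonzalez, Paredes and Arce (2006). Our use of it, to select the fit least likely to have arisen by chance, is analogous to the universal decoding of Csiszár (1982).

Section 2 sets out the model. Section 3 proves the limits on tail performance, and Section 4 shows that $T_m$ attains them. Section 5 treats some familiar estimators and returns to fixed designs. The last section lists what remains open.

## 2. Tail Performance with Random Regressors

Throughout, $n>p$ and $\|\cdot\|$ is the Euclidean norm. The rows of $X$ are either $x_i=\xi_i$ or, when there is an intercept, $x_i=(1,\xi_i)$ with $p\ge2$. The $\xi_i$ are independent copies of a random vector $\xi$. The errors are independent with law $F$, and are independent of $X$.

**CONDITION D.** *For some $L\ge1$ and every unit vector $\theta$, the variable $\xi\theta$ has a density bounded at $u$ by $L/(1+|u|)$, and $E\exp(|\xi\theta|/L)\le2$. Moreover, $\xi$ has a density that is bounded away from zero on some ball $\{\|\xi\|\le\rho\}$.*

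The standard normal law satisfies this with $L=2$ in every dimension. Every isotropic log-concave law satisfies it with an absolute $L$.

**CONDITION U.** *$F$ has an even density $f$ that is nonincreasing on $(0,\infty)$.*

An estimator is a Borel function of the samples $(X,y)$ with $X$ of rank $p$. It is *regression equivariant* if $T(X,y+Xb)=T(X,y)+b$. We call it *equivariant* if, in addition,

$$T(X,cy)=cT(X,y),\qquad T(XA,y)=A^{-1}T(X,y)$$

for all scalars $c$ and all nonsingular $A$ that preserve the column of ones, if there is one. All estimators considered are regression equivariant, so we take $\beta=0$ in the proofs.

A design is in *general position* if every $p$ of its rows are linearly independent. An estimator has *breakdown point at least $m/n$* if, starting from any sample with such a design, it stays bounded under arbitrary replacement of $m-1$ observations $(x_i,y_i)$. A regression equivariant estimator must have $m\le(n-p+2)/2$ (Rousseeuw and Leroy, 1987, p. 125). Theorem 1.1 thus covers every possible value except $m=1$.

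Under Condition U, Khintchine's theorem (Feller, 1971, V.9) gives $e_i=\sigma_iV_i$, where $\sigma_i>0$ and $V_i$ is uniform on $[-1,1]$ and independent of $\sigma_i$. We write $P_*$ for probability conditional on $\sigma_1,\dots,\sigma_n$. Some results also hold under the following alternative.

**CONDITION N.** *There is no intercept, and $F$ has no atom at zero.*

When working under Condition N we put $\sigma_i=|e_i|$ and $V_i=\operatorname{sgn}e_i$, and $P_*$ is conditional on all the errors. In both cases

$$E\min(1,\sigma_i/a)\le2G(a), \tag{2.1}$$

because $\min(1,|e_i|/a)\ge|V_i|\min(1,\sigma_i/a)$.

As in HJKP, $F$ is of *Type II with index $\alpha$* if it is symmetric and $1-F(t)=t^{-\alpha+o(1)}$, where $0<\alpha<\infty$. Then $G(a)=a^{-\min(1,\alpha)+o(1)}$. If Condition U also holds, then

$$f(t)\ge t^{-1-\alpha+o(1)},\qquad E\min(1,\sigma_i/a)^\gamma\le a^{-\min(\gamma,\alpha)+o(1)}\quad(\gamma>0). \tag{2.2}$$

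The first bound follows from $1-F(t)\le t^{1+\epsilon}f(t)+1-F(t^{1+\epsilon})$. The second follows by integrating $P(\sigma_i>t)\le2P(|e_i|>t/2)$.

**LEMMA 2.1.** *Assume Condition D and either U or N. For all $b$ and all $u>0$,*
$$P_*(|e_i-x_ib|\le u)\le\frac{12Lu}{\sigma_i\vee\|b\|}. \tag{2.3}$$
*Furthermore, $\Lambda=\sup_{\|\theta\|=1}n^{-1}\sum_i|x_i\theta|$ satisfies*
$$P(\Lambda>\lambda)\le\big(28\exp(-\lambda/(2L))\big)^n. \tag{2.4}$$

*Proof.* We first show that, for fixed $v$ and $b'$,
$$P(|v-\xi b'|\le u)\le4Lu/(|v|\vee\|b'\|). \tag{2.5}$$
This is trivial if $u\ge(|v|\vee\|b'\|)/2$ or $b'=0$. Otherwise Condition D bounds the probability by $2Lu/(\|b'\|+(|v|-u)_+)$, which gives (2.5). This proves (2.3) under Condition N.

Under Condition U, write $x_ib=b_0+\xi_ib'$, with $b_0=0$ if there is no intercept. Let $M=\max(\sigma_i,|b_0|,\|b'\|)$. If $\sigma_i\ge M/2$, the uniform law of $V_i$ gives the bound $2u/M$. Otherwise condition on $V_i$ and use (2.5) with $v=e_i-b_0$. Since $|v|\vee\|b'\|\ge M/2$, the bound is $8Lu/M$. Now (2.3) follows from $\sigma_i\vee\|b\|\le\sqrt2M$.

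Finally, $\Lambda$ is at most twice the corresponding maximum over a $\frac12$-net of the sphere with at most $5^p$ points. Since $E\exp(|x_i\theta|/L)\le2\exp(1)$, Markov's inequality gives (2.4). ■

The next result shows that $G$ is the right unit, even for an estimator constructed with knowledge of $F$.

**THEOREM 2.1.** *Assume Condition U and standard normal regressors without an intercept. Every regression equivariant $T$ satisfies, for all $a>0$,*
$$P(\|T-\beta\|\ge a)\ge\tfrac12\big(\tfrac23G(a)\big)^{n-p+1}.$$

*Proof.* Choose a unit vector $\theta$ orthogonal to $x_1,\dots,x_{p-1}$ and depending only on them. Given $X$, the error probabilities at $\beta=0$ and $\beta=2a\theta$ are equal by equivariance. The two events of success are disjoint, so the sum of these error probabilities is at least the integral of the minimum of the two sample densities. That integral is at least
$$\prod_{i}\int\min\{f(z),f(z-2ax_i\theta)\}\,dz=\prod_{i\ge p}2\big(1-F(a|x_i\theta|)\big).$$
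The variables $x_i\theta$, $i\ge p$, are independent standard normal. Take expectations and use $P(|x_i\theta|<u)\ge\frac23\min(1,u)$. ■

## 3. Limits on the Tail Performance of Equivariant Estimators

An estimator that resists $m-1$ outliers must follow any $h$ observations that lie close enough to a plane. A false plane can pass through $p-1$ observations at no cost. Each of the other $\nu=h-p+1$ then lies near it with probability roughly $G(a)$. The following theorem makes this precise without assuming any continuity of $T$.

**THEOREM 3.1.** *Assume Conditions D and U. Let $T$ be equivariant with breakdown point at least $m/n$, where $1\le m\le(n-p+2)/2$. Fix $t_0>0$ with $f(t_0)>0$. There is $c>0$ such that, for all $a>0$ and $t\ge t_0$,*
$$P(\|T-\beta\|\ge a)\ge c\,[\min(1,t/a)\,tf(t)]^{\nu}. \tag{3.1}$$
*If also $E|e|^\eta<\infty$ for some $\eta>0$, then $\limsup_{a\to\infty}B(a,T)\le\nu$.*

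*Proof.* We first find a set of reference samples on which $T$ is bounded away from zero. Fix linearly independent rows $x_1^0,\dots,x_{p-1}^0$ of the form allowed by the model, with last coordinate zero and with $\|\xi_i^0\|<\rho/2$. Give them response zero.

Let $\omega$ denote observations $p,\dots,h$. For almost every $\omega$, the first $h$ rows can be completed to a design in general position. Hence the essential supremum $M(\omega)$ of $\|T\|$ over the last $m-1$ observations is finite. Choose a bounded set of $\omega$, of positive Lebesgue measure, on which $M(\omega)\le M_0$ and all $\|\xi_i\|\le\rho/2$.

Add $(M_0+1)x_{ip}$ to each response $y_i$. This leaves the first $p-1$ responses at zero and makes the last coordinate $T_p$ at least 1. Then multiply all responses by a small $\delta\in(0,1)$. We obtain a set $\Omega$ of positive measure such that, for $\omega\in\Omega$,
$$\|\xi_i\|\le\rho/2\ \text{ and }\ |y_i|\le\tfrac12\quad(p\le i\le h),\qquad T_p\ge\delta, \tag{3.2}$$
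the last inequality holding for almost all values of the final $m-1$ observations.

We now reduce the actual sample to this form. Let $A$ be the matrix with $x_iA=x_i^0$ for $i<p$ that fixes the row $(0,\dots,0,1)$. If there is an intercept, $A$ preserves the first coordinate on this basis, and so preserves the column of ones. Let $b^*$ solve $x_i^0b^*=e_i$ for $i<p$, with $b^*_p=0$.

Restrict the first $p-1$ observations to have $x_i$ near $x_i^0$ and $e_i$ near zero. This event has positive probability, free of $a$ and $t$. On it, $A$ is as close to the identity and $b^*$ as close to zero as we wish. Put
$$\tau=\min\{1,\delta t/(2a)\},\quad \Delta=\operatorname{diag}(1,\dots,1,\tau),\quad \tilde X=XA\Delta^{-1},\quad \tilde y=(e-XAb^*)/t.$$
The first $p-1$ transformed observations are $(x_i^0,0)$, and equivariance gives
$$T_p(\tilde X,\tilde y)=(\tau/t)\,(A^{-1}T(X,e))_p .$$
We may assume $\|A^{-1}\|\le2$. If the transformed observations $p,\dots,h$ lie in $\Omega$, then almost surely $\|T(X,e)\|\ge\delta t/(2\tau)\ge a$.

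Condition on the first $p-1$ observations. A transformed observation in the range (3.2) comes from one with $\|\xi_i\|\le\rho$ and $|e_i|\le t/2+t_0/2\le t$. The Jacobian of the map from the transformed observation to the original one is $\tau t/|\det A|$. So the $\nu$ transformed observations are independent, with densities at least a constant times $\tau tf(t)$ on that range. This proves (3.1).

For the last assertion we may take $\eta\le1$. Let $W(a)=\sup_{t\ge t_0}\min(1,t/a)tf(t)$, and note that $W(a)\ge t_0^2f(t_0)/a$ for $a\ge t_0$. For large $a$,
$$G(a)\le\frac{t_0}a+2W(a)\int_{t_0}^{a^{2/\eta}}\frac{dt}t+P(|e|>a^{2/\eta})\le CW(a)\log a .$$
Thus $P(\|T\|\ge a)\ge c'(G(a)/\log a)^\nu$. Since $G(a)\le a^{-\eta}E|e|^\eta$, the factor $\log a$ does not affect the limit. ■

*Remark.* Taking $t=t_0$ in (3.1) shows that $E\|T-\beta\|^{\nu}=\infty$, even when the errors are normal or bounded. The theorem applies to every equivariant estimator with the stated breakdown point, whatever its asymptotic efficiency.

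For $m=1$ the bound is $n-p+1$. Under sufficiently heavy tails the last unit cannot be reached.

**THEOREM 3.2.** *Assume Conditions D and U, with $F$ of Type II and $\alpha\le1$. Every regression equivariant $T$ has $\limsup_{a\to\infty}B(a,T)\le n-p$.*

*Proof.* Let $\theta$ be a unit vector orthogonal to $x_1,\dots,x_{p-1}$. Restrict $X$ to a set of positive probability on which the rows are bounded and $|x_p\theta|$ and $|x_{p+1}\theta|$ are bounded away from zero. Let $R$ be the box
$$|e_i|\le t_0\ \ (i\le p),\qquad Ka\le e_{p+1}\le2Ka,\qquad |e_i|\le a\ \ (i>p+1).$$
Put $b(e)=\theta(e_{p+1}-e_p)/(x_{p+1}\theta)$ and $\phi(e)=e-Xb(e)$.

For a suitable constant $K$ and all large $a$, we have $\|b(e)\|\ge2a$ on $R$. By equivariance, $\|T\|\ge a$ at one of the points $e$ and $\phi(e)$. The linear map $\phi$ has determinant $x_p\theta/x_{p+1}\theta$. Hence $\|T\|\ge a$ on a subset of $R\cup\phi(R)$ of volume at least $ca^{n-p}$.

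The map $\phi$ fixes the first $p-1$ coordinates, and $\phi(e)_{p+1}=e_p$. So the error density on $R\cup\phi(R)$ is at least $f(t_0)^pf(Ca)^{n-p}$. By (2.2), the error probability is at least $a^{-\alpha(n-p)+o(1)}$. ■

## 4. Tail Behavior of the Trimmed Geometric Mean Estimator

Let $2\le m\le(n-p+2)/2$, so that $p<k\le h$. Call $T$ a *$\kappa$-minimizer* if $S(T)\le\kappa\inf_bS(b)$. For a set $J$ of $p$ observations with independent rows, let $b_J$ be the *elemental fit* passing through them.

**LEMMA 4.1.** *Every $\kappa$-minimizer has breakdown point at least $m/n$. The elemental fit with the smallest $S$, ties being broken by the order of the index sets, is an equivariant $(p+1)$-minimizer.*

*Proof.* After $m-1$ replacements, $h$ original observations remain. Hence $S(0)\le|r(0)|_{(h)}$ stays bounded, and so does $|r(T)|_{(k)}\le S(T)$. At least $k-(m-1)=p$ of the $k$ smallest residuals belong to original observations. By general position, $T$ stays bounded.

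For the second claim, take any $b$ and $\epsilon>0$. Put $w_i=(|r_i(b)|\vee|r(b)|_{(k)})+\epsilon$, and choose $J$ to maximize the absolute determinant of the rows $x_j/w_j$, $j\in J$. By Cramer's rule, each $x_i/w_i$ is a combination of these rows with coefficients in $[-1,1]$. Therefore $|x_i(b_J-b)|\le pw_i$ and $|r_i(b_J)|\le(p+1)w_i$. Since $S$ is monotone in the absolute residuals, letting $\epsilon\to0$ gives $\min_JS(b_J)\le(p+1)S(b)$. Equivariance is immediate. ■

To be definite, let $T_m$ be an exact minimizer whenever $S(b)\to\infty$ as $\|b\|\to\infty$, which holds almost surely. At other samples let it be the best elemental fit. To choose equivariantly among several minimizers, divide their residual vectors by the first nonzero least squares residual and take the lexicographically smallest. If there is no such residual, take the perfect fit.

The central estimate is conditional on the scales of the errors. We state it for arbitrary $k$ and $h$ so that it can be used again in Section 5.

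**LEMMA 4.2.** *Assume Condition D and either U or N. Define $S$ by (1.5) with any integers $p<k\le h\le n$. Let $a>0$, $\kappa\ge1$, $\lambda\ge1$ and $\frac12\le s<1$, and put $g(u)=\min(1,u/a)$. Let $\mathcal E$ be the event that $\Lambda\le\lambda$ and that $S(b)\le\kappa S(\beta)$ for some $b$ with $\|b-\beta\|\ge a$. Then*
$$P_*(\mathcal E)\le\Big(\frac{C\kappa\lambda^2}{1-s}\Big)^n g(\sigma_{(n)})\prod_{i=p+1}^hg(\sigma_{(i\vee k)})^s, \tag{4.1}$$
*where $C$ depends only on $L$.*

*Proof.* We may assume $\sigma_{(k)}<a$, since otherwise the bound is trivial. Put
$$\sigma^*=\kappa\sigma_{(n)},\qquad q=\kappa^{h-p}\prod_{i=p+1}^h\sigma_{(i\vee k)},\qquad D(A)=\prod_{i=p+1}^h(\sigma_{(i)}\vee A)\quad(A\ge a).$$
Then
$$q/D(a)=\kappa^{h-p}\prod_{i=p+1}^hg(\sigma_{(i\vee k)}),\qquad D(A)\ge(A/a)D(a). \tag{4.2}$$
Since $g(\sigma^*)\le\kappa g(\sigma_{(n)})$, it suffices to prove
$$P_*(\mathcal E)\le\big(C\lambda^2/(1-s)\big)^n\,g(\sigma^*)\,(q/D(a))^s. \tag{4.3}$$

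Suppose $\mathcal E$ occurs at $b$, and write $\theta=b/\|b\|$. Let $H$ index the $h$ smallest absolute residuals at $b$, and let $K\subset H$ index the $p+1$ smallest. There is $t>0$ such that, with $w_i=t\vee|r_i(b)|$,
$$w_i=t\ \ (i\in K),\qquad t^{-p}\prod_{i\in H}w_i\le q. \tag{4.4}$$
Indeed, if $|r(b)|_{(k)}>0$, take this value for $t$. The left side of the inequality is then $S(b)^{h-p}$, which is at most $q$ because $|e_i|\le\sigma_i$. If $|r(b)|_{(k)}=0$, any sufficiently small $t$ will do. From (4.4), $t^{h-p}\le q$, and so $t\le\sigma^*$.

*Case 1: $t\ge\|b\|$.* This can happen only if $\sigma^*\ge a$, that is, $g(\sigma^*)=1$. We have
$$(\sigma_i\vee a)|V_i|\le|e_i|\vee a\le w_i(1+|x_i\theta|).$$
Multiply these inequalities over the set $H'$ of the $h-p$ indices in $H$ with the largest $\sigma_i$. By (4.4) and the inequality between geometric and arithmetic means,
$$\prod_{i\in H'}|V_i|\le(1+\lambda)^nq/D(a).$$
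There are at most $2^n$ choices of $H'$, and $E_*|V_i|^{-s}\le1/(1-s)$. Markov's inequality gives a bound of the form (4.3).

*Case 2: $t<\|b\|$.* Choose integers $j,l\ge0$ such that $A=2^ja$ and $\tau=2^{-l}A$ satisfy
$$A\le\|b\|<2A,\qquad\tau\le t<2\tau .$$
Put $R=\min(A,\sigma^*)$, so that $\tau\le R$. We approximate $b$ by a point of a finite set $\mathcal N$, whose radial spacing is coarse when the errors are small.

Take a maximal $(\tau/A)$-separated subset of the unit sphere. Comparing volumes in a spherical shell shows that it has at most $2p(3A/\tau)^{p-1}$ points. Let $\mathcal N$ consist of these points multiplied by the radii $A(1+i\tau/R)$, for integers $0\le i\le R/\tau$. Then
$$\#\mathcal N\le12^p(A/\tau)^p(R/A)\le12^p(A/\tau)^pg(\sigma^*). \tag{4.5}$$

There is $b'=v\varphi\in\mathcal N$ with $\|\varphi-\theta\|\le\tau/A$ and $0\le\|b\|-v\le A\tau/R$. Its residuals are
$$r_i(b')=r_i(b)+(\|b\|-v)x_i\theta+vx_i(\theta-\varphi).$$
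If $R=A$, the middle term is at most $\tau|x_i\theta|$ in absolute value. If $R=\sigma^*$, it is at most
$$(\tau/\sigma^*)|x_ib|\le(\tau/\sigma^*)(\sigma^*+|r_i(b)|)\le\tau+|r_i(b)|.$$
In either case,
$$\tau+|r_i(b')|\le u_iw_i,\qquad u_i=4+|x_i\theta|+v|x_i(\theta-\varphi)|/\tau .$$
The $u_i$ exceed 1 and have mean at most $4+3\lambda$, so their product is at most $(7\lambda)^n$.

Define
$$\Phi(b')=\tau^{sp}\prod_{i\in H}(\tau+|r_i(b')|)^{-s}\prod_{i\in K}\Big(\frac{\tau}{\tau+|r_i(b')|}\Big)^{2-s}.$$
By (4.4) and $t<2\tau$,
$$\Phi(b')\ge2^{-p}4^{-p-1}(7\lambda)^{-2n}q^{-s}\ge(392\lambda^2)^{-n}q^{-s}. \tag{4.6}$$

Now hold $A$, $\tau$, $H$, $K$ and $b'\in\mathcal N$ fixed. Put $z_i=\sigma_i\vee A$ and $L_1=12L$. Under $P_*$ the residuals are independent, and $P_*(|r_i(b')|\le u)\le L_1u/z_i$ by (2.3). Integration gives
$$E_*|r_i(b')|^{-s}\le\frac{L_1z_i^{-s}}{1-s},\qquad \tau^{-s}E_*\Big(\frac\tau{\tau+|r_i(b')|}\Big)^2\le\frac{L_1\tau^{1-s}}{z_i}\le L_1\Big(\frac\tau A\Big)^{1-s}z_i^{-s}.$$
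Use the first bound on $H\setminus K$ and the second on $K$. Since $\prod_Hz_i\ge A^pD(A)$,
$$E_*\Phi(b')\le L_1^n(1-s)^{-(n-1)}(\tau/A)^{p+1-s}D(A)^{-s}. \tag{4.7}$$

There are at most $3^n$ pairs $(H,K)$. By Markov's inequality and (4.5)–(4.7), the probability of Case 2 is at most
$$(C\lambda^2)^n(1-s)^{-(n-1)}g(\sigma^*)\,q^s\sum_{j\ge0}D(2^ja)^{-s}\sum_{l\ge0}2^{-l(1-s)}.$$
The first sum is at most $4D(a)^{-s}$ by (4.2), and the second is at most $2/(1-s)$. This proves (4.3). ■

**THEOREM 4.1.** *Assume Condition D and either U or N. Let $2\le m\le(n-p+2)/2$, with $h$ and $k$ as in (1.4). If $T$ is almost surely a $\kappa$-minimizer, then for every $a>0$,*
$$P(\|T-\beta\|\ge a)\le\Big[C\kappa\log^3\frac{28}{G(a)}\Big]^n\,G(a)^{\,n-p+2-m}, \tag{4.8}$$
*where $C$ depends only on $L$. No moment of $F$ is required.*

*Proof.* For $p<i\le h$ we have $i\vee k\le i+m-2$, and $i+m-2$ runs from $k$ to $n-1$. Hence
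$$g(\sigma_{(n)})\prod_{i=p+1}^hg(\sigma_{(i\vee k)})^s\le\prod_{i=k}^ng(\sigma_{(i)})^s.$$
The right side has $n-k+1=\nu$ factors. Summing over the subsets of $\nu$ indices, and using (2.1) and Jensen's inequality, bounds its expectation by $2^n(2G(a))^{s\nu}$.

Put $\ell=\log(28/G(a))$, $\lambda=2L\ell$ and $s=1-1/\ell$. Then $G(a)^{s\nu}\le\exp(\nu)G(a)^\nu$. Also $P(\Lambda>\lambda)\le G(a)^n$ by (2.4). Lemma 4.2 now gives (4.8). ■

*Proof of Theorem 1.1.* Part (i) is Theorem 3.1. By Lemma 4.1, $T_m$ belongs to the class considered there. Since $G(a)\to0$, (4.8) gives $\liminf B(a,T_m)\ge\nu$. ■

*Remarks.* If $E|e|^\gamma<\infty$ with $\gamma\le1$, then (4.8) shows that $T_m$ has finite moments of every order below $\gamma\nu$.

By Theorems 3.2 and 4.1, $T_2$ maximizes the least favorable tail performance over all $F$ satisfying Condition U, among all regression equivariant estimators. The maximin value is $n-p$. For monotone location estimators, HJKP found the corresponding property at the opposite end of the breakdown scale.

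Nor is this optimality an effect of holding $n$ fixed. Take standard normal regressors without an intercept, Condition U, and $n\ge2p$. Theorems 2.1 and 4.1 give
$$-\log P(\|T_2-\beta\|\ge a)=(1+o(1))(n-p)\log(1/G(a))$$
whenever $n\to\infty$ and $G(a)\to0$, in any manner and with $p$ and $F$ allowed to vary. No regression equivariant estimator has a larger leading term.

Lemma 4.2 also applies to errors $\sigma_iV_i$ with unequal or mutually dependent scales, provided the scales are independent of $X$ and of the $V_i$.

Since approximate minimizers are allowed, optimal tails need not cost any asymptotic efficiency. We use the device of cross-checking (He and Wang, 1996).

**COROLLARY 4.1.** *Under the assumptions of Theorem 1.1, let $T'$ be any equivariant estimator. Set $T''=T'$ if $S(T')\le2S(T_m)$, and $T''=T_m$ otherwise. Then $T''$ is equivariant, has breakdown point at least $m/n$, and satisfies $B(a,T'')\to\nu$ as $a\to\infty$. Suppose also that $n\to\infty$ with $p$ and the laws of $\xi$ and $e$ fixed, that $m/n\to\epsilon\in(0,\frac12]$, and that $T'$ is consistent. Then $P(T''=T')\to1$.*

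*Proof.* The first assertion follows from Lemma 4.1 and Theorems 3.1 and 4.1.

For the second, the sets $\{|e-xb|\le u\}$ form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly. By Condition U, $P(|e-xb|\le u)\le P(|e|\le u)$, and the difference tends to zero uniformly in $u$ as $b\to0$. The quantile function $\psi$ of $|e|$ is positive and continuous on $(0,1)$. For $k\le i\le h$, the ratio $i/n$ eventually stays in a compact subset of that interval. Hence, uniformly in these $i$,
$$\inf_b|r(b)|_{(i)}\ge\psi(i/n)-o_P(1),\qquad|r(T')|_{(i)}\le\psi(i/n)+o_P(1).$$
It follows that $S(T')/S(T_m)\to1$ in probability. ■

## 5. Tail Performance of Some Familiar Estimators

Let $1\le m\le(n-p+2)/2$, $h=n-m+1$ and $1\le\gamma\le\infty$. Let $\hat\beta_{m,\gamma}$ be any equivariant choice of minimizer of the $l_\gamma$ norm of the $h$ smallest absolute residuals. For $m=1$ this family includes least squares and the $l_1$ estimator. For larger $m$ it includes least trimmed squares and least quantile of squares. The argument of Lemma 4.1 shows that the breakdown point is at least $m/n$.

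**THEOREM 5.1.** *Assume Conditions D and U, with $F$ of Type II and index $\alpha$. Then*
$$P(\|\hat\beta_{m,\gamma}-\beta\|\ge a)=a^{-\min(\alpha m,\ n-p+2-m)+o(1)}.$$

*Proof.* Write $T=\hat\beta_{m,\gamma}$. Since $|r(T)|_{(h)}\le h|r(0)|_{(h)}$, Lemma 4.2 applies with $k=h$ and $\kappa=h$. Because $\nu\ge m$,
$$g(\sigma_{(n)})\,g(\sigma_{(h)})^{s(\nu-1)}\le\prod_{i=h}^ng(\sigma_{(i)})^{s\nu/m}.$$
By (2.2), the expectation of the right side is at most $a^{-\min(s\nu,\alpha m)+o(1)}$. Take $\lambda=\log^2a$ and then let $s\to1$. This gives the upper bound on the probability.

Theorem 3.1 gives the lower bound $ca^{-\nu}$. For the other lower bound, consider designs with all $\|\xi_i\|\le\rho$, with $x_{hp}\ge\rho/2$, and with $|x_{ip}|\le\rho/(8h)$ for $i<h$. Consider errors with $|e_i|\le1$ for $i<h$, and with
$$t=|e_h|=\min_{i\ge h}|e_i|\ge Ka .$$
This event has probability $a^{-\alpha m+o(1)}$.

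At $b=(0,\dots,0,e_h/x_{hp})'$ the criterion is at most $h+t/4$, which is less than $t/2$ for large $a$. So $T$ has $h$ absolute residuals below $t/2$. One of them has index $i\ge h$, which forces $|x_iT|\ge t/2$. For $K=2(1+\rho)$ this implies $\|T\|\ge a$. ■

*Remark.* When $\alpha\le1$, Theorem 5.1 gives $B(a,\hat\beta_{m,\gamma})\to m$. The identity between tail performance and breakdown observed by HJKP therefore persists for these estimators under random designs. Theorem 1.1 shows that $n-p+2-m$ can be had with the same protection against outliers. When $\alpha>1$, the best member of this family has $m$ near $(n-p+2)/(1+\alpha)$, and its exponent is about a fraction $\alpha/(1+\alpha)$ of the largest possible one.

We now return to fixed designs and the original measure (1.1). The first result shows that the suggested ceiling $[(n-p+1)/2]$ can be nearly doubled.

**COROLLARY 5.1.** *Let $F$ be of Type II with $\alpha\le1$, assume Condition U or N, and let $2\le m\le(n-p+2)/2$. For Lebesgue almost every fixed $\xi_1,\dots,\xi_n$,*
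$$\liminf_{a\to\infty}B_0(a,T_m)\ge n-p+2-m .$$
*The exceptional set may depend on $F$.*

*Proof.* Give the $\xi_i$ the standard normal law. For $\mu<\alpha\nu$, Theorem 4.1 gives $\sum_j2^{j\mu}P(\|T_m\|\ge2^j)<\infty$. So $2^{j\mu}P(\|T_m\|\ge2^j\mid X)\to0$ almost surely. Let $\mu$ increase to $\alpha\nu$ along a sequence. The result follows from monotonicity in $a$ and the equivalence of norms at each fixed $X$. ■

For least median of squares, HJKP placed the limits of $B_0$ between $[n/2]-p+2$ and $[n/2]+1$. The exact value depends on $\alpha$. In the next theorem the usual choice of $h$ is $[n/2]+1$.

**THEOREM 5.2.** *Let $X$ be fixed and in general position. Assume Condition U, with $F$ of Type II and index $\alpha$. Let $T$ be a regression equivariant minimizer of $|r(b)|_{(h)}$, where $p<h\le n$. Then*
$$\lim_{a\to\infty}B_0(a,T)=\min\Big\{n-h+1,\ \ h-p+1+\frac{h-p}\alpha\Big\}.$$

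*Proof.* Put $m=n-h+1$ and $\nu=h-p+1$. We must show that
$$P(\|T\|\ge a)=a^{-\min(\alpha m,\ \alpha\nu+\nu-1)+o(1)}.$$

We begin with the upper bound. There is a set $H$ of $h$ indices on which $|r_i(T)|\le\sigma_{(h)}$. By general position, there is $c>0$ such that, for any $b$, at most $p-1$ indices have $|x_ib|<2c\|b\|$. If $\|T\|\ge a$ and $\sigma_{(h)}\le ca$, then $\nu$ indices of $H$ have $\sigma_i\ge ca$.

Let $J$ consist of one of these $\nu$ indices and the other $p-1$ members of $H$. Then $\|T-b_J\|\le C\sigma_{(h)}$, so $|e_i-x_ib_J|\le C\sigma_{(h)}$ for the $\nu-1$ indices of $H\setminus J$. For fixed $H$ and $J$, this has $P_*$-probability at most $Cg(\sigma_{(h)})^{\nu-1}$, by the uniform law of the $V_i$. Therefore
$$P(\|T\|\ge a)\le P(\sigma_{(h)}>ca)+C\,E\big[\mathbf 1\{\sigma_{(n-\nu+1)}\ge ca\}\,g(\sigma_{(h)})^{\nu-1}\big].$$
The first term is at most $a^{-\alpha m+o(1)}$, and so is the second if $\nu\ge m$. If $\nu<m$, use
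$$g(\sigma_{(h)})^{\nu-1}\le\prod_{i=h}^{n-\nu}g(\sigma_{(i)})^{(\nu-1)/(m-\nu)}.$$
Summing over the choices of indices and applying (2.2) bounds the second term by $a^{-\alpha\nu-\min\{\nu-1,\,\alpha(m-\nu)\}+o(1)}$, as required.

For the first lower bound, take the errors as in the last part of the proof of Theorem 5.1. Let $b=\epsilon e_hx_h'/\|x_h\|^2$ for a small constant $\epsilon>0$. For large $a$, the first $h$ absolute residuals at $b$ are at most $(1-\epsilon)t$. Hence $|x_iT|\ge\epsilon t$ for some $i\ge h$, and $\|T\|\ge a$ if $K$ is large. This event has probability $a^{-\alpha m+o(1)}$.

For the second lower bound, choose values $y_i^0$ for $i\notin\{p,\dots,h\}$ in the interior of the support of $F$. Take $y_i^0=0$ for $i<p$, and choose the rest so that no $b$ fits $p+1$ of these observations exactly. For small $\epsilon$, whenever $|e_i-y_i^0|\le\epsilon$ for all these $i$, no $b$ fits $p+1$ of them to within $\epsilon$.

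Let $\theta\ne0$ be orthogonal to $x_1,\dots,x_{p-1}$, and put $b=e_p\theta/(x_p\theta)$. Require in addition that
$$Ka\le e_p\le2Ka,\qquad|e_i-x_ib|\le\epsilon\quad(p<i\le h).$$
Then $b$ fits the first $h$ observations to within $\epsilon$, so $T$ also fits some $h$ observations to within $\epsilon$. One of these has index in $\{p,\dots,h\}$. Since $x_i\theta\ne0$ for those indices, $\|T\|\ge a$ if $K$ is large. By (2.2), this event has probability at least $c\,af(Ca)^\nu\ge a^{-(\alpha\nu+\nu-1)+o(1)}$. ■

## 6. Conclusion

Under the conditions of Theorem 1.1, the best tail performance and the breakdown number $m$ always sum to $n-p+2$. The breakdown point describes outliers that are placed so as to agree with one another. Errors that are independent of a continuous design rarely agree, and an estimator can survive many more of them. Its ability to do so is limited by its obligation to follow any $n-m+1$ observations that do agree. The trimmed geometric mean reaches that limit without knowledge of the error law.

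Several problems remain. For $m=1$ and a given $F$, we have in general located the optimum only between $n-p$ and $n-p+1$. Our random-design results do not cover discrete or heavy-tailed regressors, or errors whose scale depends on the regressors. Finally, the elemental version of $T_m$ requires $\binom np$ fits, and we do not know whether optimal tails can be obtained at a cost polynomial in $p$.
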